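# A Local Test for Globally Optimal Causal Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

A test is presented which proves that the DAG generated from a causal ordering has fewer parameters than every non-equivalent I-map of a positive discrete distribution. The test only inspects the marginal distribution of each node and its parents, and faithfulness is not assumed. It is valid when every variable has at least three values, and this bound is sharp. An algorithm finds an ordering that passes the test whenever one exists.

The test is stable under sampling. For networks on $n$ nodes with bounded degree and table entries bounded away from zero, the optimum of a penalized likelihood over all DAGs is correct after $O(\gamma^{-2}\log n)$ observations, where $\gamma$ is the margin in the test. For random tables on variables with $q$ values, $n^{2/(q-1)^2}$ observations are necessary and, up to a logarithmic factor, sufficient.

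## 1 Introduction

Every ordering of the variables of a positive distribution determines a minimal I-map. Bouckaert [3] proposed to improve the ordering by operations that never lose a represented independency. He noted that a smaller DAG may still exist when the search stops, and left the global problem for further research. By Chickering's theorem [6], suitable searches of this kind reach the global optimum when the distribution is faithful to a DAG [12, 16]. In general, finding an I-map with the fewest parameters is NP-hard, even with an independence oracle [7].

The usual guarantees that a DAG is the global optimum rest on global conditions. Raskutti and Uhler [15] derive it from restricted faithfulness, which concerns conditioning sets anywhere in the network. The quantitative forms of faithfulness needed for finite samples are restrictive [17]. For Gaussian networks, van de Geer and Bühlmann [18] replace them by a condition on the coefficients of all $n!$ orderings. For discrete networks, Brenner and Sontag [4] modify the score and require each arc to remain strong under conditioning on small sets of other variables.

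We show that for discrete networks a local condition suffices. A node with $d$ parents contributes $2^d-1$ log-linear interactions, all computed from the marginal distribution of the node and its parents. If none of them vanishes, and every variable has at least three values, then the DAG is the unique smallest I-map up to equivalence. No bound on degrees, cycles or cliques is needed, and adjacent nodes may even be conditionally independent.

The reason is that an I-map which omits a nonzero interaction must contain a larger, superfluous one, and the superfluous interactions cost more than the omitted ones save. A quantitative form of this argument controls the optimum of a penalized likelihood.

Section 2 gives the definitions. In sections 3 and 4 we prove that the test is valid, and in section 5 we determine its limits. Section 6 deals with finite samples. The algorithm is described in section 7.

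## 2 Preliminaries

Let $U$ be a set of $n\ge2$ variables, where $u$ takes the values $0,\dots,q_u-1$ and $q_u\ge2$. Let $P>0$ be their distribution and $P_A$ its marginal on $A$. We write $A+u$ and $A-u$ for adding and removing a node, and $I(X,Z,Y)$ if $X$ and $Y$ are independent given $Z$.

In a DAG $G$ the parents of $u$ form the set $B_u^G$, and $F_u^G=B_u^G+u$ is the *family* of $u$. Put $P_G=\prod_u P(u\mid B_u^G)$. Then $G$ is an *I-map* of $P$ if and only if $P_G=P$.

For an ordering $\theta$, the *boundary* of $u$ is the smallest set of predecessors given which $u$ is independent of its other predecessors. Taking boundaries as parent sets gives an I-map $D_\theta$. If $v$ is last, its boundary consists of the nodes $u$ for which $I(u,U\setminus\{u,v\},v)$ fails. See [14] for these facts.

**Definition 2.1** *A set $A$ is a* parameter set *of $G$ if $u\in A\subseteq F_u^G$ for some $u$. The collection of parameter sets is written $\mathcal A(G)$.*

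The node $u$ is the last node of $A$ in any ordering compatible with $G$, so it is unique. The indicator of $\mathcal A(G)$ is the characteristic imset of Hemmecke, Lindner and Studený. Two DAGs are *equivalent*, that is, they represent the same independencies, if and only if they have the same parameter sets [9].

Give each node a real *weight* $r_u>1$. Put $t_u=r_u-1$ and $w(A)=\prod_{u\in A}t_u$. The weight of a collection of sets is the sum of their weights. Define

$$\operatorname{size}(G)=\sum_u t_u\prod_{v\in B_u^G}r_v=w(\mathcal A(G)).$$

For $r_u=q_u$ this is the number of free parameters of $G$. We allow other weights as well.

## 3 The difference operator

For a function $g$ of the variables and a set $A$, define

$$\partial_Ag(a)=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\,g(a_S,0_{A\setminus S},a_{U\setminus A}).$$

If there is a variable in $A$ on which $g$ does not depend, then $\partial_Ag=0$.

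**Definition 3.1** *The* interaction *of $A$ is the function $\iota_A=\partial_A\log P_A$. An I-map $D$ is* tight *if $\iota_A$ is not identically zero for any parameter set $A$ of $D$ with $|A|\ge2$.*

The $\iota_A$ are multivariate logistic contrasts in the sense of Glonek and McCullagh [8]. Non-vanishing interactions were used as a substitute for faithfulness in log-linear models by Klimova, Uhler and Rudas [11].

For example, the DAG $a\to c\leftarrow b$ is tight if the interactions of $\{a,c\}$, $\{b,c\}$ and $\{a,b,c\}$ are nonzero. The first two conditions say that $c$ is dependent on each parent. The third says that the odds ratios of $a$ and $c$ change with $b$.

Fix an I-map $D$, an ordering compatible with $D$, and an arbitrary DAG $G$. The words "first" and "last" refer to this ordering. We use four terms.

- A set is *missing* if it is in $\mathcal A(D)\setminus\mathcal A(G)$.
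- A set is *extra* if it is in $\mathcal A(G)\setminus\mathcal A(D)$.
- A missing set is *covered* if it lies in an extra set.
- A missing set is *exposed* if it lies in no other missing set and in no extra set.

Missing sets have at least two nodes. Every uncovered missing set lies in an exposed set, namely in any maximal missing set that contains it.

**Lemma 3.1** *If $A$ is exposed, then $\partial_A(\log P-\log P_G)=\iota_A$.*

Proof: Put $J_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\log P_S$. By Möbius inversion, $\log P_S=\sum_{A\subseteq S}J_A$. So $\log P(u\mid B_u^G)$ is the sum of $J_A$ over $u\in A\subseteq F_u^G$, and

$$\log P_G=\sum_{A\in\mathcal A(G)}J_A.\tag{1}$$

Applying this to $D$ as well gives

$$\log P-\log P_G=\sum_{S\text{ missing}}J_S-\sum_{S\text{ extra}}J_S.\tag{2}$$

If $A$ is exposed, $\partial_A$ removes every term except $J_A$, and $\partial_AJ_A=\iota_A$. □

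The expansion (1) is known; see [2, 10], where it is also studied for models with hidden variables.

## 4 The optimality test

By Lemma 3.1, an I-map can omit a parameter set of a tight DAG only by covering it. We now show that covering costs more than it saves. Let

$$r^*=\tfrac12(3+\sqrt5)=2.618\ldots,$$

which is the larger root of $r=(r-1)^2$.

**Lemma 4.1** *Let all weights be at least $r\ge r^*$, and put $\alpha=r/(r-1)^2\le1$. The weight of the covered sets is at most $\alpha$ times the weight of the extra sets. The inequality is strict if an extra set exists.*

Proof: Let $\mathcal E_z$ be the collection of extra sets $A$ with $z\in A\subseteq F_z^G$. These collections partition the extra sets. Suppose $\mathcal E_z$ is not empty, and let $x$ be the last node occurring in any of its members. A member containing $x$ is not in $\mathcal A(D)$, so it contains a node $y\notin F_x^D$.

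Let $E_z$ consist of the nodes of $F_z^G$ up to and including $x$. Then $E_z$ contains every member of $\mathcal E_z$. A subset of $E_z$ containing $x$ and $y$ has last node $x$, and so is not in $\mathcal A(D)$. This has two consequences.

- Every subset of $E_z$ containing $x$, $y$ and $z$ is in $\mathcal E_z$. In particular, $E_z\in\mathcal E_z$.
- A missing subset of $E_z$ does not contain both $x$ and $y$. Nor does it contain $z$, for then it would be in $\mathcal A(G)$.

Put $W=\prod_{u\in E_z\setminus\{x,y,z\}}r_u$ and $t=r-1$, so that $t^2\ge t+1$. The first consequence gives

$$w(\mathcal E_z)\ge W\prod_{u\in\{x,y,z\}}t_u.\tag{3}$$

If $\{x,y\}=\{z,v\}$, the missing subsets of $E_z$ have weight less than $(1+t_v)W$. If $z\notin\{x,y\}$, they have weight less than $(1+t_x+t_y)W$. Both bounds are strict because they include the empty set. Finally,

$$\frac{1+t_v}{t_zt_v}\le\frac{1+t}{t^2}=\alpha,\qquad
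\frac{1+t_x+t_y}{t_xt_yt_z}\le\frac{1+2t}{t^3}\le\alpha .$$

Every covered set lies in some $E_z$, so summing over $z$ proves the lemma. □

**Theorem 4.2** *Let all weights be at least $r^*$ and let $D$ be a tight I-map of $P$. Then every I-map $G$ that is not equivalent to $D$ has $\operatorname{size}(G)>\operatorname{size}(D)$. In particular, if every variable has at least three values, a tight I-map is, up to equivalence, the unique I-map with the fewest parameters.*

Proof: Since $P_G=P$, Lemma 3.1 gives $\iota_A=0$ for every exposed set $A$. As $D$ is tight, no set is exposed, so every missing set is covered. Since $\mathcal A(G)\ne\mathcal A(D)$, an extra set must exist. By Lemma 4.1 the extra sets weigh more than the missing sets. □

The same proof gives a bound when $D$ is not tight. Let $\mathcal V$ consist of the parameter sets of $D$ that lie in some $A\in\mathcal A(D)$ with $|A|\ge2$ and $\iota_A=0$. For an I-map $G$, all uncovered missing sets are in $\mathcal V$. Hence

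$$\operatorname{size}(G)\ge\operatorname{size}(D)-w(\mathcal V).$$

So for any positive distribution, the family marginals of one ordering give a lower bound for all orderings.

## 5 The threshold

The constant $r^*$ cannot be lowered.

**Theorem 5.1** *Let $q\ge2$ and $1<r<r^*$, and give every node weight $r$. There is a positive distribution on variables with $q$ values that has a tight I-map which is not of minimum size.*

Proof: Take nodes $x_1,\dots,x_m,h,y,z$ and write $X=\{x_1,\dots,x_m\}$. Let $D$ be the complete DAG in this order, without the arc $y\to z$. Its parameter sets are the non-empty sets that do not contain both $y$ and $z$. In $G$, let $z$ have parent $y$, let each $x_i$ have parents $y$ and $z$, and let $h$ have all other nodes as parents. Then

$$\operatorname{size}(D)=(2r^2-r)r^m-1,$$
$$\operatorname{size}(G)=r^2-1+m(r-1)r^2+(r-1)r^{m+2}.$$

The difference $\operatorname{size}(G)-\operatorname{size}(D)$ is $(r^2-3r+1)r^{m+1}+r^2(1+m(r-1))$, which is negative for large $m$.

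We construct a distribution with both I-maps. Let $Q=Q(y,z)\prod_iQ(x_i\mid y,z)$ be positive. For each value $x$ of $X$, let $Q_x$ be the matrix $Q(y,z\mid x)$, and let $T_x$ be a positive $q\times q$ matrix with column sums one. Put

$$P(x,h,y,z)=Q(x)\;T_x(y,h)\;(T_x^{-1}Q_x)(h,z).$$

This is a positive distribution when all $T_x$ are close to the identity. It satisfies $I(y,X+h,z)$, so $D$ is an I-map. Summing over $h$ gives $Q$, so $G$ is an I-map.

Each $\exp\iota_A(1,\dots,1)$ is a rational function of the tables of $Q$ and the matrices $T_x$. These range over a non-empty open set. It therefore suffices to show, for each $A\in\mathcal A(D)$ with $|A|\ge2$ separately, that this function is not identically one. Put $X'=A\cap X$.

Suppose $h\notin A$. Then $X'$ is not empty and $\iota_A$ depends only on $Q$. Consider the following limit of admissible $Q$. The pair $(y,z)$ is uniform. All $x_i$ equal one if $y=z=1$, and otherwise they are uniform and independent. Then $Q_A$ is positive. For each value of $A\setminus X'$ it is constant in $X'$, except for a larger entry at $(1,\dots,1)$. So $\iota_A(1,\dots,1)>0$.

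Suppose $h\in A$. Let $X$ be independent of $(y,z)$, with $Q_x=Q_0$ invertible. Let $T_x=T$ when all variables of $X'$ equal one, and keep the other $T_x$ fixed. According as $A\setminus X'$ is $\{h,y\}$, $\{h,z\}$ or $\{h\}$, the part of $\iota_A(1,\dots,1)$ that depends on $T$ is

- a log odds ratio of $T$,
- a log odds ratio of $T^{-1}Q_0$, or
- the log ratio of two row sums of $T^{-1}Q_0$.

The matrix $T$ ranges over an open set of matrices with column sums one, and $T^{-1}Q_0$ over an open set of matrices with the column sums of $Q_0$. So none of the three is constant. □

For binary variables and $m=4$, the tight DAG has 95 parameters and $G$ has 83. For every $q$, the DAG $D$ has $\binom{m+3}2-1$ arcs and $G$ has $3m+3$. So Theorem 4.2 is false if arcs are counted instead of parameters.

For $q=3$ the example shows that the theorem reaches beyond faithfulness. Here $D$ has the fewest parameters, although the adjacent nodes $x_1$ and $x_2$ are independent given $y$ and $z$.

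For binary variables, the failure requires a clique of three or more nodes.

**Theorem 5.2** *If all weights equal two and $D$ has no three pairwise adjacent nodes, the conclusion of Theorem 4.2 still holds for a tight I-map $D$.*

Proof: All sets now have weight one. In the notation of Lemma 4.1, it suffices to map the missing subsets $A$ of $E_z$ injectively to members of $\mathcal E_z$ other than $\{x,y,z\}$.

If $A+z\notin\mathcal A(D)$, map $A$ to $A+z$. Otherwise let $v$ be the last node of $A$ and put $S=A-v$. The node $z$ is not last in $A+z$, since $z$, $v$ and a node of $S$ would be pairwise adjacent. So $S+z\subseteq B_v^D$, and $S+z$ contains no arc. Let $v_0$ be the first node of $E_z$ whose parents include $S+z$. Map $A$ to $S+z$ if $v=v_0$, and to $S+z+v_0+v$ if not. In the latter case $v_0$ and $v$ are not adjacent. So all images are extra.

Removing $z$ from an image leaves, in the three cases, a parameter set of $D$ containing an arc, a set without arcs, or a set with an arc that is not a parameter set. So the image determines the case, and then it determines $A$. The set $\{x,y,z\}$ could only arise in the second case. But there all nodes of the image precede $v_0$, whereas $x$ is last in $E_z$. □

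## 6 The score

Now $P$ is known only through $N$ independent observations. Let $D$ be an I-map in which every node has at most $\Delta$ neighbours and every table entry $P(u\mid B_u^D)$ is at least $\varepsilon$. Then $q_u\le1/\varepsilon$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Delta$ and $\varepsilon$. Each node lies in at most $C$ parameter sets of $D$.

We take $r_u=\max(3,q_u)$, so a binary variable is charged as if it had three values. Let $L(G)$ be the maximized log-likelihood of $G$ and put

$$\operatorname{score}(G)=-L(G)+\lambda\operatorname{size}(G).$$

No restriction is placed on $G$. Its distance to $D$ is measured by the total weight $s=s(G)$ of the missing and extra sets. This bounds the number of wrong adjacencies, and it is zero exactly when $G$ is equivalent to $D$.

Fix $0<\gamma\le1$ and $0<\delta\le\frac12$. Call a parameter set $A$ of $D$ with $|A|\ge2$ *weak* if $\max|\iota_A|<\gamma$. Let $m=m(G)$ be the number of exposed sets that are not weak, and put

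$$b(G)=-\log\sum_a\sqrt{P(a)P_G(a)}\ \ge0 .$$

**Lemma 6.1** *If $s>0$, then $b(G)\ge c\gamma^2m^2/s$.*

Proof: Say that two of the $m$ sets *conflict* if a family of $D$ or a set $E_z$ meets both. The families cause at most $Cm$ conflicts. A set $E_z$ causes at most $C|E_z|^2\le 2C\,w(E_z)$. The $E_z$ are distinct extra sets and $m\le s$, so there are at most $Cs$ conflicts. By Turán's theorem we can choose sets $A_1,\dots,A_j$ without conflicts, where $j\ge cm^2/s$. These sets are disjoint.

Fix the values of all variables outside the $A_i$. The function $\log P$ is a sum of terms on families of $D$. By (2), $\log P_G$ is a sum of terms on these families and on the sets $E_z$. No term involves two of the $A_i$. Hence the conditional distributions under $P$ and $P_G$ are products $\prod_ip_i$ and $\prod_ip_i'$ of distributions on the $A_i$.

Each $p_i$ is proportional to a product of at most $(\Delta+1)^2$ table entries, so $p_i\ge c$. By Lemma 3.1, $\partial_{A_i}\log(p_i/p_i')=\iota_{A_i}$. So $|\log(p_i/p_i')|\ge\gamma/2^{\Delta+1}$ at some point, and

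$$1-\sum\sqrt{p_ip_i'}=\tfrac12\sum\left(\sqrt{p_i}-\sqrt{p_i'}\right)^2\ge c\gamma^2 .$$

Multiplying over $i$, and summing over the outside values with the Cauchy–Schwarz inequality, gives $\sum\sqrt{PP_G}\le(1-c\gamma^2)^j$. □

The next lemma shows that the sampling error grows with the distance to $D$, and not with the size of the whole network. It uses the following bound of Agrawal [1]. If $K$ is the relative entropy of the empirical distribution of $N$ observations with respect to their true distribution on $j$ points, then $\mathbb E\,e^{NK/2}\le2^{j-1}$.

**Lemma 6.2** *With probability at least $1-\delta$, every DAG $G$ satisfies*

$$L(D)-L(G)\ge2Nb(G)-Cs\log(n/\delta).$$

Proof: Let $K_S$ be the relative entropy of the empirical marginal on $S$ with respect to $P_S$. Put $K(G)=\sum_u(K_{F_u^G}-K_{B_u^G})$, and let $Y_G$ be the sum of $\log(P/P_G)$ over the observations. Then

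$$L(D)-L(G)=Y_G+N\big(K(D)-K(G)\big).$$

Put $\ell=\log(12n/\delta)$. Since $\mathbb E\,e^{-Y_G/2}=e^{-Nb(G)}$, the inequality $Y_G\ge2Nb(G)-2s\ell$ fails with probability at most $e^{-s\ell}$. By (1), it depends only on $\mathcal A(G)$, and it is trivial for $s=0$.

The collection $\mathcal A(G)$ is determined by the list of missing and extra sets. Their total cardinality is at most $s$, because $|A|\le w(A)$. Writing the nodes in a row and marking the ends of the sets shows that there are at most $(3n)^s$ lists. So the inequality holds for all $G$, except with probability $\sum_{s\ge1}(\delta/4)^s\le\delta/2$.

Let $q(S)=\prod_{u\in S}q_u$. By Agrawal's bound, $NK_S>2q(S)+2|S|\ell$ has probability at most $e^{-|S|\ell}$. So, except with probability $\delta/2$,

$$0\le NK_S\le4q(S)\ell\quad\text{for all }S.\tag{4}$$

Put $K^\circ_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}K_S$. As in (2), $K(D)-K(G)$ is the sum of $K_A^\circ$ over the missing sets minus the sum over the extra sets. For $A\in\mathcal A(D)$, (4) gives $N|K^\circ_A|\le C\ell$. This takes care of the missing sets. For non-empty $\mathcal E_z$ we have

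$$\sum_{A\in\mathcal E_z}K_A^\circ=K_{E_z}-K_{E_z-z}-\sum_{A\in\mathcal A(D),\ z\in A\subseteq E_z}K_A^\circ .$$

The last sum has at most $C$ terms, and (3) gives $q(E_z)\le(3/2)^3w(\mathcal E_z)$. So the right-hand side is at most $Cw(\mathcal E_z)\ell/N$ in absolute value. Summing over $z$ gives $N|K(D)-K(G)|\le Cs\ell$. □

**Theorem 6.3** *There is a constant $C_0=C_0(\Delta,\varepsilon)$ with the following property. Let $D$ have $k$ weak sets, and let*

$$C_0\log(n/\delta)\le\lambda\le\gamma^2N/C_0 .$$

*Then, with probability at least $1-\delta$, every DAG $G$ satisfies*

$$\operatorname{score}(G)-\operatorname{score}(D)\ge\lambda\big(s(G)/10-C_0k\big).$$

*So every DAG that scores as well as $D$ is within distance $10C_0k$ of it. If $k=0$, the DAGs of minimum score are exactly those equivalent to $D$.*

Proof: Equivalent DAGs have the same score, so let $s>0$. Let $e$ and $\mu$ be the weights of the extra and the missing sets. The subsets of an exposed set have total weight at most a constant $C_1$, and there are at most $m+k$ exposed sets. Lemma 4.1 with $r=3$ gives $\mu\le\frac34e+C_1(m+k)$. As $s=e+\mu$,

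$$\operatorname{size}(G)-\operatorname{size}(D)=e-\mu\ge s/7-2C_1(m+k).$$

If $C_0\ge 2C_1$ is large enough, the error term in Lemma 6.2 is at most $\lambda s/50$, and Lemma 6.1 gives

$$2Nb(G)\ge50C_1^2\lambda m^2/s\ge\lambda(2C_1m-s/50).$$

Adding these bounds proves the claim, since $\frac17-\frac1{25}>\frac1{10}$. □

Thus $O(\gamma^{-2}\log n)$ observations suffice when no set is weak. If all variables have at least three values, the choice $\lambda=\frac12\log N$ is the usual MDL or BIC score. It is covered once $N$ exceeds a polynomial in $n/\delta$ and $1/\gamma$.

We next determine how many observations a typical network needs. A *row* of the table of $u$ is its distribution for one value of its parents. Densities of rows are taken with respect to the coordinates $1,\dots,q_u-1$.

**Theorem 6.4** *Let $D$ have degree at most $\Delta$, and let every variable have at least $q\ge2$ values. Draw all rows independently, with entries at least $\varepsilon$ and densities at most $\phi$. Take $\lambda=C_0\log(n/\delta)$. There is a constant $C'=C'(\Delta,\varepsilon,\phi)$ such that, for*

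$$N\ge C'(n/\delta)^{2/(q-1)^2}\log(n/\delta),$$

*the DAGs of minimum score are those equivalent to $D$ with probability at least $1-2\delta$.*

*Conversely, let all variables have $q$ values, and let the rows be uniform on the probability vectors with entries at least $1/(2q)$. Any method that succeeds with probability at least $\frac12$ for every $D$ of degree at most one needs $N\ge c_q\,n^{2/(q-1)^2}$, where $c_q>0$.*

Proof: In the first part, constants may also depend on $\phi$. Let $A\in\mathcal A(D)$ have last node $v$ and $|A|\ge2$. Consider the values $a$ of $A-v$ that have no zero coordinate. There are at least $q-1$ of them. For each, select the row of $v$ in which $A-v$ has value $a$ and all other parents are zero. Condition on all rows of the network that were not selected.

The vector $P(v\mid a)$ is a mixture of rows of $v$. Its coefficients do not depend on the table of $v$, and the selected row has coefficient at least $\varepsilon^\Delta$. For $j=1,\dots,q_v-1$,

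$$\iota_A(a,j)=\log\frac{P(v=j\mid a)}{P(v=0\mid a)}+\text{terms in which some variable of }A-v\text{ is zero}.$$

The latter terms involve no selected row. The map from a probability vector $p$ to its log odds is injective, with Jacobian determinant $1/\prod_jp_j\ge1$. So the vector $\iota_A(a,\cdot)$ has density at most $C$, and these vectors are independent for different $a$.

Hence $A$ is weak with probability at most $C\gamma^{(q-1)^2}$. There are at most $2^\Delta n$ parameter sets. For $\gamma=c(\delta/n)^{1/(q-1)^2}$, none is weak with probability at least $1-\delta$, and Theorem 6.3 applies.

For the converse, constants depend only on $q$. Take $\lfloor n/2\rfloor$ disjoint ordered pairs, and put an arc on each independently with probability $\frac12$. Couple the two cases for one pair, by giving the tail the same distribution and using the first row of the head as its distribution without the arc.

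With probability at least $c\eta^{(q-1)^2}$, the other $q-1$ rows lie within $\eta$ of the first. The relative entropy between the two cases is then at most $C\eta^2$ per observation. For $\eta=c/\sqrt N$, Pinsker's inequality bounds the total variation distance of the samples by $\frac12$. So the best decision on this pair is wrong with probability at least $cN^{-(q-1)^2/2}$. The pairs are independent, so all decisions are right with probability at most $\exp(-cnN^{-(q-1)^2/2})$. □

## 7 The algorithm

A search that never loses an independency need not reach a tight DAG. In the example of section 5 it cannot move from $G$ to $D$, since $G$ represents independencies that $D$ does not. We therefore build the ordering from the end.

Removing one node at a time after tests inside its boundary is the method of Mokhtarian et al. [13] for faithful distributions. Here the tests also certify the result, and tightness alone guarantees that the method succeeds.

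Let $R$ be the set of nodes not yet placed, and let $B_v$ be the boundary of $v$ when it is last in $R$. Call $v$ *ready* if $\iota_A\ne0$ for every $A$ with $v\in A\subseteq B_v+v$ and $|A|\ge2$.

**Lemma 7.1** *Let $D$ be a tight I-map of $P_R$. Every node $v$ without children in $D$ is ready and has $B_v=B_v^D$. If $v$ is any ready node, the parameter sets of $D$ containing $v$ are exactly the sets $A$ with $v\in A\subseteq B_v+v$, and $D-v$ is a tight I-map of $P_{R-v}$.*

Proof: Put $F=B_v+v$. We first show that $F$ is the union of the families containing $v$. It lies in this union by the factorization of $P_R$. Conversely, if $u$ and $v$ share a family, they lie in a maximal parameter set $A$. By (1),

$$\partial_A\log P_R=\iota_A\ne0.\tag{5}$$

This excludes $I(u,R\setminus\{u,v\},v)$, so $u\in F$. The claim about nodes without children follows. It also follows that every parameter set containing $v$ lies in $F$.

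Let $v$ be ready, and let $x\in F$ be $v$ or a later node. Let $R_x$ consist of the nodes up to and including $x$, and put $A=F\cap R_x$. The restriction of $D$ to $R_x$ is an I-map of $P_{R_x}$, and its families containing $v$ lie in $A$. So $P(v\mid A-v)=P(v\mid R_x-v)$, which gives $\iota_A=\partial_A\log P_{R_x}$.

If $|A|\ge2$ this is nonzero, so $A$ lies in the family of a node of $R_x$. That node must be $x$. Hence $F\cap R_x\subseteq F_x^D$, and this is also true if $|A|=1$. Taking for $x$ the last node of a given subset of $F$ containing $v$ shows that the subset is a parameter set.

The remaining parameter sets of $D$ are those of $D-v$. Subtracting $\log P(v\mid B_v)$ from (1) leaves $\log P_{R-v}=\sum_{A\in\mathcal A(D-v)}J_A$. So $D-v$ is an I-map of $P_{R-v}$, and it is tight. □

### Algorithm 1

**input:** Positive distribution $P$, bound $d$ on the number of parents.
**output:** An ordering $\theta$ with $D_\theta$ tight, or failure.

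$R:=U$
**while** $R\ne\emptyset$ **do**
&emsp;Compute $B_v$ for all $v\in R$
&emsp;**if** no $v\in R$ with $|B_v|\le d$ is ready **then** report failure and stop **fi**
&emsp;Choose a ready $v$ with $|B_v|\le d$
&emsp;$\theta(v):=|R|$; $R:=R-v$
**od**

**Theorem 7.2** *Algorithm 1 verifies at most $n^3$ independency statements and evaluates at most $n^22^d$ interactions, each of at most $d+1$ variables. It succeeds if and only if $P$ has a tight I-map with at most $d$ parents per node. In that case, for weights at least $r^*$, its output minimizes $\operatorname{size}(D_\theta)$ over all orderings.*

Proof: There are $n$ rounds, each with at most $n^2$ statements and $n2^d$ interactions. Any output is tight by construction. If a tight I-map with at most $d$ parents per node exists, Lemma 7.1 supplies a ready node and shows that every choice preserves this property for the remaining nodes. Optimality is Theorem 4.2. □

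The algorithm also works from data. Boundaries are then found by comparing conditional distributions, as in Bresler, Mossel and Sly [5].

**Corollary 7.3** *In the setting of section 6, suppose no set is weak and $N\ge C\gamma^{-2}\log(n/\delta)$. Given $\gamma$ and $\Delta$, a DAG equivalent to $D$ can be found in time $Nn^{O(\Delta^2)}$ with probability at least $1-\delta$.*

Proof: Every value of a set $S$ has probability at least $\varepsilon^{|S|}$. By Hoeffding's inequality, with probability at least $1-\delta$, all log marginals on at most $\Delta^2+\Delta+1$ variables are estimated within $\gamma/2^{\Delta+5}$. We run Algorithm 1 with $d=\Delta$. By Lemma 7.1, the restriction of $D$ to $R$ remains an I-map of $P_R$ without weak sets, and all boundaries have at most $\Delta^2$ nodes.

For $S,S'\subseteq R-v$ with $|S|\le\Delta$ and $|S'|\le\Delta^2$, put

$$g=\log P(v\mid S\cup S')-\log P(v\mid S).$$

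If $S\supseteq B_v$, then $g=0$ for all $S'$. If $u\in B_v\setminus S$, take $S'=B_v$ and $A$ as in (5). Then $\partial_Ag=\iota_A$, so $\max|g|\ge\gamma/2^{\Delta+1}$. The estimates separate these cases, and so they identify every boundary of size at most $\Delta$.

If $v$ is ready, all tested interactions belong to parameter sets of $D$, so each reaches $\gamma$ in absolute value. If $v$ is not ready, one of them is zero. The estimates separate these cases too. By Lemma 7.1 the output has the same parameter sets as $D$. □

Together with Theorem 6.3, this finds the global optimum of the score in polynomial time with high probability.

## 8 Conclusion

For variables with at least three values, the global optimality of a causal ordering can be certified from the marginals of its own families. An ordering with such a certificate is found greedily whenever one exists. For bounded degree, the same local quantities bound the errors of the optimal penalized likelihood, and for random tables the resulting sample size is optimal up to a logarithmic factor.

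Tightness and faithfulness are incomparable. Section 5 gives a tight DAG that is not faithful, while an additive logistic table with two parents can be faithful and is never tight. For binary networks with cliques, our results need the steeper penalty of section 6. It remains open which local condition serves the ordinary parameter count in that case, and whether Theorem 6.3 holds when only the number of parents is bounded.

## References

[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory* 66, 2020.

[2] B. Andrews, G. F. Cooper, T. S. Richardson and P. Spirtes. The m-connecting imset and factorization for ADMG models. arXiv preprint, 2022.

[3] R. R. Bouckaert. Optimizing causal orderings for generating DAGs from data. *Uncertainty in Artificial Intelligence*, 1992.

[4] E. Brenner and D. Sontag. SparsityBoost: a new scoring function for learning Bayesian network structure. *Uncertainty in Artificial Intelligence*, 2013.

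[5] G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing* 42, 2013.

[6] D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3, 2002.

[7] D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research* 5, 2004.

[8] G. F. V. Glonek and P. McCullagh. Multivariate logistic models. *Journal of the Royal Statistical Society B* 57, 1995.

[9] R. Hemmecke, S. Lindner and M. Studený. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning* 53, 2012.

[10] Z. Hu and R. J. Evans. Towards standard imsets for maximal ancestral graphs. *Bernoulli* 30, 2024.

[11] A. Klimova, C. Uhler and T. Rudas. Faithfulness and learning hypergraphs from discrete distributions. *Computational Statistics and Data Analysis* 87, 2015.

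[12] W.-Y. Lam, B. Andrews and J. Ramsey. Greedy relaxations of the sparsest permutation algorithm. *Uncertainty in Artificial Intelligence*, 2022.

[13] E. Mokhtarian, S. Akbari, A. Ghassami and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*, 2021.

[14] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[15] G. Raskutti and C. Uhler. Learning directed acyclic graphs based on sparsest permutations. arXiv:1307.0366.

[16] L. Solus, Y. Wang and C. Uhler. Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika* 108, 2021.

[17] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41, 2013.

[18] S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Annals of Statistics* 41, 2013.
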